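# From Imitation to Offline Learning in One Inequality: A Short Proof that Pessimism Is Adaptive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rashidinejad, Zhu, Ma, Jiao and Russell proved that the lower confidence bound (LCB) rule for offline contextual bandits has sub-optimality $\widetilde O(\sqrt{S(C-1)/N}+S/N)$, and that this rate is minimax optimal. Here $S$ is the number of contexts, $N$ is the sample size, and $C$ is the single-policy concentrability coefficient, which the rule does not know. Their upper bound rests on a four-level decomposition of the error. We prove it in under a page, for the same algorithm and all $C\ge1$, with no partition of the contexts or the actions. The proof keeps the penalty of the selected action, which the usual analysis discards, and squares the resulting inequality. We also give short proofs of the matching lower bound and of their upper and lower bounds for discounted Markov decision processes (MDPs). For nearly-expert data, our MDP upper bound is smaller than theirs by a factor of the effective horizon.

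## 1 Introduction

An offline learner must choose a policy from logged data, and how well it can do depends on who produced the log. Two cases are classical.

- **Expert data.** If every logged action comes from a deterministic expert, copying those actions gives error of order $1/N$ (Rajaraman et al., 2020).
- **Exploratory data.** If the log mixes good and bad actions, rewards must be estimated, and the worst-case error is of order $1/\sqrt N$.

Rashidinejad et al. (2021), cited below as RZMJR, placed both cases on a single scale $C\in[1,\infty)$, on which $C=1$ is expert data. Their main theorem says that in contextual bandits one pessimistic rule is optimal along the whole scale.

### 1.1 Motivating question

The standard analysis of pessimism bounds the loss by twice the penalty of the expert's action. It takes a few lines, but it gives $\sqrt{SC/N}$, which does not improve as $C\to1$. The difficulty of the theorem lies in replacing $C$ by $C-1$. For this RZMJR split the loss into five terms and estimate each separately.

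**Question.** *Can the dependence on $C-1$ be proved as directly as the dependence on $C$?*

It can. LCB abandons the expert's action only for an action whose own penalty is small, so every costly mistake requires many non-expert samples. On average, at most a fraction $1-1/C$ of the samples are non-expert. One inequality makes this quantitative.

### 1.2 Main results

Our main contribution is the proof of Theorem 1, given in full in Appendix A.1. The table lists all the results, omitting logarithms and truncation at the trivial bound. The effective horizon is denoted by $H$.

| Result | Rate | Counterpart in RZMJR |
|---|---|---|
| **Theorem 1: LCB, contextual bandits** | $\sqrt{S(C-1)/N}+S/N$ | Theorem 4 |
| Theorem 2: lower bound, contextual bandits | $\sqrt{S(C-1)/N}+S/N$ | Theorem 5 |
| Theorem 3: LCB, MDPs | $\sqrt{H^5SC/N}$ | Theorem 6 |
| Theorem 3: LCB, MDPs, nearly-expert data | $H^3S/N$ | Theorem 6, with $H^4$ |
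| Theorem 4: lower bound, MDPs | $\sqrt{H^3S(C-1)/N}+H^2S/N$ | Theorem 7 |

No result of RZMJR is used. The probabilistic tools are the three textbook facts in Appendix C.

**Notation.** We write $x_+=\max\{x,0\}$. Inequalities between vectors hold entrywise, and distributions are row vectors. The symbol $\gtrsim$ hides a universal constant, and $\widetilde O$ also hides logarithms.

## 2 Background and problem formulation

### 2.1 Markov decision processes

An MDP has $S$ states, $A$ actions, transition vectors $P_{s,a}$, an initial distribution $\rho$, and a discount factor $\gamma\in[0,1)$. Rewards lie in $[0,1]$ and have means $r(s,a)$. Put $H=1/(1-\gamma)$.

A deterministic policy $\pi$ has a reward vector $r_\pi$ and a state transition matrix $P_\pi$. Its value function, expected value and occupancy distribution are given by
$$
V^\pi=r_\pi+\gamma P_\pi V^\pi,\qquad J(\pi)=\rho V^\pi,\qquad d_\pi=\frac1H\sum_{j\ge0}\gamma^j\rho P_\pi^j .
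$$
A contextual bandit is the case $\gamma=0$. There $d_\pi=\rho$ and $J(\pi)=\sum_s\rho(s)r(s,\pi(s))$.

### 2.2 Offline data and coverage

The data are $N$ i.i.d. tuples $(s,a,r,s')$. The pair $(s,a)$ has an unknown law $\mu$, and the MDP generates $r$ and $s'$. Let $N(s,a)$ be the number of occurrences of $(s,a)$.

Fix a deterministic policy $\pi$, called the *expert*, which need not be optimal. Our only assumption is that, for some $C\ge1$,
$$
d_\pi(s)\le C\,\mu(s,\pi(s))\qquad\text{for all }s. \tag{1}
$$
Call a sample *non-expert* if $a\ne\pi(s)$. Summing (1) over $s$ shows that a sample is non-expert with probability at most
$$
\epsilon:=1-1/C .
$$

For the lower bounds, $\mathsf{CB}(C)$ and $\mathsf{MDP}(C)$ denote the instances, including $\mu$, in which an optimal deterministic policy $\pi^\star$ satisfies (1).

## 3 LCB in contextual bandits

### 3.1 The algorithm and its guarantee

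Fix a parameter $L$. For an observed pair, let $\hat r(s,a)$ be its average reward and let $b(s,a)=\sqrt{L/N(s,a)}$. For an unobserved pair, let $\hat r(s,a)=0$ and $b(s,a)=1$. Breaking ties arbitrarily, LCB returns
$$
\hat\pi(s)\in\arg\max_a\ \{\hat r(s,a)-b(s,a)\}.
$$
With $L=2000\log(2SAN)$, this is exactly Algorithm 2 of RZMJR at confidence level $\delta=1/N$.

**Theorem 1 (Upper bound, contextual bandits).** *Assume (1), and let $L\ge8\log(3SAN)$. Then*
$$
\mathbb E[J(\pi)-J(\hat\pi)]\le\min\left\{1,\ 5\sqrt{\frac{S(C-1)L}{N}}+\frac{4SL}{N}\right\}.
$$

There is no restriction on $S$, $N$ or $C$. The proof is in Appendix A.1.

### 3.2 Optimality of LCB

**Theorem 2 (Lower bound, contextual bandits).** *For $S\ge2$, $A\ge2$ and $C\ge1$,*
$$
\inf_{\hat\pi}\sup_{\mathsf{CB}(C)}\mathbb E[J(\pi^\star)-J(\hat\pi)]\gtrsim\min\left\{1,\ \sqrt{\frac{S(C-1)}{N}}+\frac SN\right\}.
$$

Appendix A.2 derives both terms from one construction. Since LCB does not use $C$, the two theorems show that it is adaptively optimal up to logarithms.

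### 3.3 Architecture of the proof

At a context $s$, define the loss, the expert count and the non-expert count by
$$
\Delta_s=\big(r(s,\pi(s))-r(s,\hat\pi(s))\big)_+,\qquad n_s=N(s,\pi(s)),\qquad \bar n_s=\sum_{a\ne\pi(s)}N(s,a).
$$
With high probability, estimation error uses up at most a third of each penalty. When $\Delta_s>0$ and $n_s>L$, comparing the scores of $\hat\pi(s)$ and $\pi(s)$ then gives
$$
\boxed{\ \Delta_s+\frac23\sqrt{\frac{L}{\bar n_s}}\ \le\ \frac43\sqrt{\frac L{n_s}}\ } \tag{2}
$$
The usual analysis drops the second term on the left. We keep it and square. The cross term gives $n_s\Delta_s\le\sqrt{L\bar n_s}$. The left side of this bound is the loss weighted by the expert data. The right side involves only non-expert samples, whose expected total is at most $\epsilon N$. Summing over contexts therefore produces the factor $C-1$.

This replaces the following steps of the original proof:

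- the missing-mass estimate;
- the division of contexts into three classes and of actions into two;
- concentration of the counts of non-expert actions;
- the two-sample bound on the probability of selecting each wrong action;
- the lemma on inverse moments of a binomial variable.

## 4 LCB in Markov decision processes

### 4.1 Value iteration with LCB

We analyze Algorithm 3 of RZMJR, with the rounding made explicit. Let $N\ge2$ and $T=\lceil H\log N\rceil$. Split the data at random into folds $0,\dots,T$ of size $m=\lfloor N/(T+1)\rfloor$.

Let $N_t$, $\hat r_t$ and $\hat P^t$ be the counts, average rewards and empirical transitions in fold $t$. A pair absent from the fold gets reward $0$ and an arbitrary transition vector.

1. Set $V_0=0$ and $\pi_0(s)\in\arg\max_aN_0(s,a)$.
2. For $t=1,\dots,T$, compute
$$
b_t(s,a)=H\sqrt{\frac{L}{\max\{N_t(s,a),1\}}},\qquad Q_t(s,a)=\hat r_t(s,a)+\gamma\hat P^t_{s,a}V_{t-1}-b_t(s,a).
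$$
If $\max_aQ_t(s,a)>V_{t-1}(s)$, *update* $s$: let $V_t(s)$ be this maximum and $\pi_t(s)$ a maximizer. Otherwise keep the previous value and action.
3. Return $\hat\pi=\pi_T$.

### 4.2 Performance guarantee

**Theorem 3 (Upper bound, MDPs).** *Assume (1), $m\ge1$ and $L\ge8\log(3(T+1)SAN)$. Then*
$$
\mathbb E[J(\pi)-J(\hat\pi)]\le\min\left\{H,\ 5H^2\sqrt{CSL/m}\right\}.
$$
*If in addition $m(C-1)\le L/2$, then*
$$
\mathbb E[J(\pi)-J(\hat\pi)]\le\min\left\{H,\ 6H^2SL/m\right\}.
$$

RZMJR take $L=2000\log(2(T+1)SAN)$. Since $1/m=O(H\log N/N)$, the two rates are $\widetilde O(\sqrt{H^5SC/N})$ and $\widetilde O(H^3S/N)$. If $m=0$, both rates follow from the trivial bound $H$. Their condition for the fast rate, $C\le1+LH\log N/(200N)$, implies ours.

The fast rate has a simple cause. An action seen at most $L$ times in a fold has $Q_t\le0$, so it cannot win an update. On nearly-expert data, value iteration therefore adds no mistakes to those of the cloned policy $\pi_0$. Appendix B.1 gives the proof.

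### 4.3 Information-theoretic lower bound

**Theorem 4 (Lower bound, MDPs).** *For $S\ge3$, $A\ge2$, $C\ge1$ and $\gamma\ge1/2$,*
$$
\inf_{\hat\pi}\sup_{\mathsf{MDP}(C)}\mathbb E[J(\pi^\star)-J(\hat\pi)]\gtrsim\min\left\{H,\ \sqrt{\frac{H^3S(C-1)}{N}}+\frac{H^2S}{N}\right\}.
$$

RZMJR leave the range of $S$ implicit; their construction for $C>1$ has at least five states. The bound is $H$ times that of Theorem 2 at sample size $N/H$, and Appendix B.2 proves it that way.

## 5 Related work

### 5.1 Analyses of pessimism

The algorithms and theorems above are due to RZMJR, apart from the explicit constants and the saved factor of $H$. So are the observations that non-expert actions have total mass at most $1-1/C$, and that LCB favors an action sampled much more often than its rivals. Theirs is the only earlier proof of Theorem 1 that we know.

The bound by the expert's penalty appears in Jin et al. (2021). Li, Ma and Srebro (2022) give a short confidence-set analysis, which yields $\sqrt{SC/N}$ in the tabular case. Xie et al. (2021) and Li et al. (2024) obtain the optimal horizon dependence using Bernstein penalties. Their rates also involve $C$ rather than $C-1$.

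Both steps of our main argument have relatives elsewhere. Keeping the part of a penalty that exceeds the noise is familiar from the basic inequality for the Lasso (Bickel et al., 2009). Passing from a confidence width to its square drives the gap-dependent bounds of Simchowitz and Jamieson (2019) and, offline, of Wang et al. (2022). Here no gap is assumed, and the penalty of the selected action takes its place.

The first half of Theorem 3 condenses the argument of RZMJR, whose monotone update comes from Sidford et al. (2018). The second half ends with the usual reduction from value loss to disagreement (Ross and Bagnell, 2010). Kumar et al. (2022) prove a related bound for behavior cloning when $C$ is near $1$.

### 5.2 Lower bounds

We use Assouad's method (see Tsybakov, 2009). Rarely observed states come from Rajaraman et al. (2020), and the extra context holding the unused mass comes from RZMJR. Placing bandit states before a good and a bad absorbing state is standard; see, for example, Xie et al. (2021).

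## 6 Discussion

In contextual bandits, the passage from the $1/N$ rate to the $1/\sqrt N$ rate follows from inequality (2). In an MDP the score of an action also contains the penalties of later states, so (2) does not carry over directly. RZMJR conjecture that value iteration with LCB attains the $C-1$ dependence for all $C$. We do not address that conjecture.

## A Proofs for contextual bandits

### A.1 Proof of Theorem 1

**The clean event.** Let $\mathcal E$ be the event that, for every observed pair $(s,a)$ and every context $s$ respectively,
$$
|\hat r(s,a)-r(s,a)|\le\tfrac13b(s,a),\qquad\qquad \frac NC\rho(s)\le2n_s+L. \tag{3}
$$
For the first bound, apply Hoeffding's inequality (Fact 1) conditionally on the sampled pairs. For the second, apply Chernoff's bound (Fact 2), noting that $N\rho(s)/C\le\mathbb En_s$ by (1). This gives
$$
\mathbb P(\mathcal E^c)\le2SAe^{-2L/9}+Se^{-L/8}\le1/N.
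$$

**One context.** We claim that on $\mathcal E$, every $s$ satisfies
$$
n_s\Delta_s^2\le2L,\qquad\qquad n_s\Delta_s\le L+\sqrt{L\bar n_s}. \tag{4}
$$
Since $\Delta_s\le1$, we may assume that $\Delta_s>0$ and $n_s>L$. The expert's score then exceeds $-1$, which is the score of an unobserved action. So $a=\hat\pi(s)$ is an observed non-expert action, and $1\le N(s,a)\le\bar n_s$. By (3) and the choice of $a$,
$$
r(s,a)-\tfrac23b(s,a)\ \ge\ (\hat r-b)(s,a)\ \ge\ (\hat r-b)(s,\pi(s))\ \ge\ r(s,\pi(s))-\tfrac43b(s,\pi(s)).
$$
This proves (2). Square (2), and use $(x+y)^2\ge\max\{x^2,4xy\}$ for $x,y\ge0$. The result is $n_s\Delta_s^2\le\frac{16}9L$ and $n_s\Delta_s\le\frac23\sqrt{L\bar n_s}$, which imply (4).

**Summing over contexts.** Let $G=\sum_s\rho(s)\Delta_s$ and $M=\sum_s\bar n_s$. Then $J(\pi)-J(\hat\pi)\le G\le1$ and $\mathbb EM\le\epsilon N$. On $\mathcal E$, (3) and (4) give
$$
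\frac NC\rho(s)\Delta_s^2\le5L,\qquad\qquad\frac NC\rho(s)\Delta_s\le3L+2\sqrt{L\bar n_s}.
$$
Sum each over $s$ and apply the Cauchy–Schwarz inequality:
$$
G\le\sqrt{\frac{5CSL}N},\qquad\qquad\frac GC\le\frac{3SL+2\sqrt{SLM}}N .
$$
Insert these into the identity $G=\epsilon G+G/C$ and take expectations. Since $\mathbb E\sqrt M\le\sqrt{\epsilon N}$,
$$
\mathbb EG\le\sqrt{\frac{5\epsilon^2CSL}N}+2\sqrt{\frac{\epsilon SL}N}+\frac{3SL}N+\frac1N .
$$
Both $\epsilon^2C$ and $\epsilon$ are at most $\epsilon C=C-1$. As $\sqrt5+2<5$ and $SL\ge1$, the theorem follows. ∎

### A.2 Proof of Theorem 2

**Hard instances.** Let $k=S-1$, and name the contexts $1,\dots,k,\oplus$. Take parameters $p>0$, $q\ge0$ and $g\in(0,1]$ with
$$
Ckp\le1,\qquad kq\le\epsilon,\qquad\text{and either }\ q=p\ \text{ or }\ (q,g)=(0,1).
$$
Each $v\in\{1,2\}^k$ defines an instance. At a context $s\le k$, set
$$
\rho(s)=Cp,\qquad\mu_v(s,v_s)=p,\qquad\mu_v(s,3-v_s)=q.
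$$
Rewards there are Bernoulli, with mean $(1+g)/2$ for action $v_s$ and $(1-g)/2$ for every other action.

At $\oplus$ every action pays $1$, and $\pi^\star$ takes action $1$. Put the remaining mass of $\rho$ on $\oplus$ and that of $\mu_v$ on $(\oplus,1)$. The instance belongs to $\mathsf{CB}(C)$, because
$$
\mu_v(\oplus,1)=1-kp-kq\ge1/C-kp=\rho(\oplus)/C\ge0.
$$

**Testing.** Suppose $v$ and $v'$ differ only at $s$. The squared Hellinger distance between their one-sample laws is $2p$ if $q=0$, and $4p(1-\sqrt{1-g^2})$ if $q=p$. In both cases it is at most $4pg^2$.

Put $\lambda=16N$ and suppose that $\lambda pg^2\le1$. By Fact 3, the laws of the two datasets are within $1/2$ in total variation. Every estimator therefore satisfies
$$
\mathbb P_v(\hat\pi(s)\ne v_s)+\mathbb P_{v'}(\hat\pi(s)\ne v'_s)\ge1/2.
$$
An error at $s$ costs $Cpg$. Averaging over $v$ and summing over $s$ shows that the minimax risk is at least $Ckpg/4$.

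**Parameters.** Two choices meet all the constraints.

- Take $q=0$, $g=1$ and $p=\min\{1/(Ck),1/\lambda\}$. Then $Ckpg=\min\{1,Ck/\lambda\}$.
- Take $q=p=\epsilon/(Ck)$ and $g=(\lambda p)^{-1/2}$, provided $\lambda\epsilon\ge Ck$. Then $Ckpg=\sqrt{k(C-1)/\lambda}$.

If the proviso fails, then $\sqrt{k(C-1)/\lambda}=\sqrt{Ck\epsilon/\lambda}<Ck/\lambda$, so the first choice suffices. Thus, for any $\lambda>0$, one of the choices gives
$$
Ckpg\ge\min\left\{1,\ \max\left\{\frac k\lambda,\ \sqrt{\frac{k(C-1)}\lambda}\right\}\right\}. \tag{5}
$$
Since $k\ge S/2$, the theorem follows. ∎

## B Proofs for MDPs

### B.1 Proof of Theorem 3

By induction, using $1+\gamma H=H$,
$$
Q_t\le H-b_t,\qquad 0\le V_{t-1}\le V_t\le H .
$$
Hence a pair with $N_t(s,a)\le L$ has $Q_t(s,a)\le0$ and is never selected in an update. In particular, $V_{t-1}$ depends only on the folds before $t$.

**The clean event.** Let $\mathcal E$ be the event that, for all $s$ and $a$,
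$$
0\le r(s,a)+\gamma P_{s,a}V_{t-1}-Q_t(s,a)\le2b_t(s,a)\qquad(1\le t\le T), \tag{6}
$$
$$
\frac mC\,d_\pi(s)\le2N_t(s,\pi(s))+L\qquad(0\le t\le T). \tag{7}
$$
For a pair absent from fold $t$, (6) holds because $b_t\ge H$. For any other pair, condition on the earlier folds and on the pairs sampled in fold $t$. Then apply Fact 1 to the observations $r+\gamma V_{t-1}(s')\in[0,H]$. For (7), apply Fact 2 and (1). A union bound gives
$$
\mathbb P(\mathcal E^c)\le3(T+1)SAe^{-L/8}\le1/N.
$$

**The general case.** Work on $\mathcal E$. For each $s$, either $V_T(s)=0$, or $V_T(s)=Q_t(s,\hat\pi(s))$ where $t$ is the last update of $s$. In both cases, (6) and monotonicity give $V_T\le r_{\hat\pi}+\gamma P_{\hat\pi}V_T$. Iterating this inequality gives $V_T\le V^{\hat\pi}$.

Let $n_s=\min_tN_t(s,\pi(s))$ and $u(s)=\min\{1,2\sqrt{L/n_s}\}$, with $u(s)=1$ if $n_s=0$. Since $V_t(s)\ge\max\{0,Q_t(s,\pi(s))\}$, (6) gives $V_t\ge r_\pi+\gamma P_\pi V_{t-1}-Hu$. Equivalently,
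$$
V^\pi-V_t\le\gamma P_\pi(V^\pi-V_{t-1})+Hu.
$$
Unroll this recursion and use $\gamma^T\le1/N$:
$$
J(\pi)-J(\hat\pi)\le\rho(V^\pi-V_T)\le H/N+H^2\sum_sd_\pi(s)u(s).
$$
By (7), $d_\pi(s)u(s)^2\le9CL/m$. By Cauchy–Schwarz, the last sum is therefore at most $3\sqrt{CSL/m}$. The event $\mathcal E^c$ adds at most $H/N$ to the expectation, and the first bound follows.

**The case $m(C-1)\le L/2$.** The number of non-expert samples in a fold is binomial with mean at most $m\epsilon\le L/2$. By Fact 2, with probability at least $1-1/N$ no fold has more than $L$ of them. Work on the intersection of this event with $\mathcal E$. There, every update selects the expert's action.

Let $W=\{s:\hat\pi(s)\ne\pi(s)\}$. A state in $W$ was never updated, so $\pi_0(s)\ne\pi(s)$. By the definition of $\pi_0$,
$$
\sum_{s\in W}N_0(s,\pi(s))\le\sum_{s\in W}N_0(s,\pi_0(s))\le L.
$$
Summing (7) over $W$ at $t=0$ gives $d_\pi(W)/C\le3SL/m$. Hence
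$$
d_\pi(W)\le\epsilon+d_\pi(W)/C\le4SL/m.
$$
The vector $r_\pi+\gamma P_\pi V^{\hat\pi}-V^{\hat\pi}$ vanishes off $W$ and is at most $H$ on $W$. Therefore
$$
V^\pi-V^{\hat\pi}\le\gamma P_\pi(V^\pi-V^{\hat\pi})+H\mathbf 1_W.
$$
Unrolling gives $J(\pi)-J(\hat\pi)\le H^2d_\pi(W)\le4H^2SL/m$. The two exceptional events add at most $2H/N$ to the expectation. ∎

### B.2 Proof of Theorem 4

Take the instances of Appendix A.2 with $k=S-2$, and add a state $\ominus$ with $\rho(\ominus)=0$. Make $\oplus$ and $\ominus$ absorbing, with rewards $1$ and $0$ respectively. At a state $s\le k$, the reward is now $0$. The former Bernoulli reward instead decides the next state: $\oplus$ on success and $\ominus$ on failure. An error at $s$ costs $\gamma H\cdot Cpg$.

Under $\pi^\star$, the state at every time $j\ge1$ has the same law $\nu$ on $\{\oplus,\ominus\}$. This law does not depend on $v$, since $\nu(\ominus)=Ckp(1-g)/2$. Thus $d_{\pi^\star}=(1-\gamma)\rho+\gamma\nu$.

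Draw the data from $(1-\gamma)\mu_v+\gamma\nu$, where both the data and $\pi^\star$ use action $1$ at the absorbing states. Condition (1) holds because it holds for $(\rho,\mu_v)$ and $C\ge1$.

Each squared Hellinger distance in Appendix A.2 is now multiplied by $1-\gamma$. The testing argument therefore applies with $\lambda=16N/H$, and the minimax risk is at least $\gamma H\cdot Ckpg/4$. Now use (5), $k\ge S/3$ and $\gamma\ge1/2$. ∎

## C Auxiliary facts

**Fact 1 (Hoeffding).** The average of $k$ i.i.d. variables in $[0,B]$ differs from its mean by more than $B\sqrt{x/k}$ with probability at most $2e^{-2x}$.

**Fact 2 (Chernoff).** If $X$ is binomial and $L>0$, then $\mathbb P(\mathbb EX>2X+L)\le e^{-L/8}$. If also $\mathbb EX\le L/2$, then $\mathbb P(X>L)\le e^{-L/8}$.

The first event is empty unless $\mathbb EX>L$. In that case, use the standard bound $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$. For the second, Markov's inequality gives $\mathbb P(X>L)\le2^{-L}\,\mathbb E2^X\le2^{-L}e^{\mathbb EX}\le e^{-L/8}$.

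**Fact 3 (Tsybakov, 2009, Section 2.4).** For distributions $P$ and $Q$ on a finite set, define the squared Hellinger distance $h^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2$. Then
$$
\mathrm{TV}(P^{\otimes N},Q^{\otimes N})\le\sqrt{N\,h^2(P,Q)}.
$$
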